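# Clustering processes with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider clustering samples generated by stationary ergodic processes, when the algorithm reads the data once and has a bounded number of memory states. We show that, for a known number of clusters, a deterministic automaton with a clock and $M+C$ states is strongly consistent. Here $M$ is the number of possible clusterings and $C$ is an absolute constant. No independence or mixing is assumed. Since $M$ states are needed just to hold the answer, the bound is optimal up to the additive constant. The same holds for an unknown number of clusters, given a bound on the mixing rates. Both results follow from a general one: every consistent rule that chooses among $M$ answers from quantized stationary data can be replaced by such an automaton.

## 1 Introduction

Given $N$ growing samples, each generated by one of $k$ unknown stationary ergodic processes, one wants to group together exactly those that have the same distribution. Ryabko [15] showed that, if $k$ is known, this can be done with only finitely many mistakes almost surely. He also observed that consistency survives a drastic truncation of the computation, so that the running time can be brought arbitrarily close to linear. We ask the corresponding question about memory. The algorithms of [15] and their successors [12, 17] compare empirical frequencies, and the counters that hold these frequencies grow without bound. Is unbounded memory necessary?

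We show that it is not, in the finite-memory model of Cover [7]. In this model the algorithm is an automaton whose transitions may depend on the time. Everything it remembers about the data is contained in its state. We construct a deterministic automaton with $M+20007$ states, where $M$ is the number of partitions of $N$ objects into $k$ groups, whose output almost surely stabilizes on the target clustering. For example, 15 bits of memory solve the three-sample problem for all stationary ergodic processes. The construction applies to any consistent rule with finitely many answers, provided that the rule sees real-valued data through finite partitions.

Finite-memory testing has a long history for independent observations. Cover [7] showed that four states suffice to distinguish two coins, and Koplowitz [13] that $m+1$ states are necessary and sufficient for $m$ coins. Hirschler and Cover [10] tested the irrationality of the bias. See also [8] and the survey [5]. The clock is indispensable even for two coins [9]. These tests wait for rare runs at prescribed times, and use independence to decide whether the probabilities of the runs are summable. Ergodicity gives no such control. At the other extreme, on arbitrary sequences, deterministic approximate counting takes $\Omega(\log n)$ bits even with a clock [2]. For the class of all stationary ergodic processes we know of no earlier consistent finite-memory procedure, even for deciding whether a binary process has mean above or below $1/2$.

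The core of our construction is a test of whether the long-run frequency of an event is close to 0 or close to 1. The test is an AND–OR formula of bounded depth that reads its inputs in the order of time. It rests on three observations.

1. Local averages of a stationary process can change appreciably at only a few time scales.
2. The averages at $J$ different scales can be examined by small fixed formulas, which we call probes. Apart from those sitting on atypical stretches of data, the expected number of probes that err is not much larger than $J$, even if there are far more than $J$ probes.
3. The probes can be arranged so that a wrong final answer requires many more errors than that.

The OR-of-ANDs gates we use are the "tribes" of Ben-Or and Linial [4]. Amplification in bounded depth goes back to Ajtai [1], and was studied for small-width programs with independent inputs by Brody and Verbin [6]. We choose the gates by the usual counting argument for oblivious samplers (see [18]).

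## 2 Preliminaries

The samples are observed in parallel. At time $t\ge0$ we see $Z_t=(X^1_t,\dots,X^N_t)\in\mathbb R^N$. The process $Z$ is always stationary, and we extend it to $t\in\mathbb Z$. Intervals of times and of scales are intervals of integers.

A *field* is a sequence $\phi(x)=\Phi((Z_{x+t})_{t\in\mathbb Z})$, $x\in\mathbb Z$, with $\Phi$ bounded and measurable. We write $\mathbf E\phi$ for $\mathbf E\phi(0)$, and
$$A_\ell\phi(x)=\frac1\ell\sum_{t=0}^{\ell-1}\phi(x+t).$$

The first lemma is a variant of the square function inequality of [11].

**Lemma 1 (averages change at few scales).** *Let $(\ell_i)$ be positive integers with $\ell_{i+1}\ge2\ell_i$. For a field $\phi$ put*
$$e_i(\phi)=\max_{0\le y\le\ell_{i+1}}\mathbf E\,|A_{\ell_i}\phi(y)-A_{\ell_{i+1}}\phi(0)|^2 .$$
*Then $\sum_ie_i(\phi)\le64\,\mathbf E\phi^2$.*

*Proof.* Each expectation equals $\int|m|^2d\mu$, where $\mu$ is the spectral measure of $\phi$ on $[-\pi,\pi]$, of mass $\mathbf E\phi^2$, and $m$ is the difference of the multipliers of the two averages. Both averages involve only times in $[0,2\ell_{i+1})$. The multiplier of $A_\ell$ has modulus at most $\pi/(\ell|\omega|)$. Hence, for all $y$,
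$$|m(\omega)|\le2\min\{1,\ \ell_{i+1}|\omega|,\ \pi/(\ell_i|\omega|)\}.$$
Square this bound and sum over $i$. The terms with $\ell_{i+1}|\omega|\le1$ give at most $16/3$, and those with $\ell_i|\omega|>1$ give at most $16\pi^2/3$. At most one term remains, and it gives at most 4. ∎

The second lemma is the standard Fourier estimate for random sets (cf. [3]).

**Lemma 2 (sparse averages).** *Let $I_1,\dots,I_s$ be nonempty subsets of $[0,n)$. There are $a_r\in I_r$ such that the operator*
$$K\phi(x)=\frac1s\sum_{r=1}^s\Big(\phi(x+a_r)-\frac1{|I_r|}\sum_{a\in I_r}\phi(x+a)\Big)$$
*satisfies $\sum_x|K\phi(x)|^2\le\lambda\sum_x\phi(x)^2$ for all finitely supported $\phi$, and $\mathbf E|K\phi|^2\le\lambda\,\mathbf E\phi^2$ for all bounded stationary $\phi$. Here $\lambda=O(\log(2ns)/s)$, with an absolute constant.*

*Proof.* By Plancherel's identity and the spectral theorem, it suffices to show that the multiplier $m$ of $K$ satisfies $|m|^2\le\lambda$. Choose the $a_r$ independently and uniformly. Hoeffding's inequality gives $\mathbf P(|m(\omega)|>2t)\le4e^{-st^2/2}$. For $t^2=2\ln(5ns)/s$, some choice therefore has $|m|\le2t$ at $ns$ equally spaced frequencies. Since $|m'|\le2n$, this choice has $|m|\le2t+2\pi/s$ everywhere. ∎

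We shall also apply Lemma 2 on a progression $x+q\mathbb Z$ in place of $\mathbb Z$.

A *formula of length $\ell$* is an ordered tree whose inner nodes are ANDs and ORs, and whose leaves are conditions $Z_t\in B$ with $B$ Borel and $t\in[0,\ell)$. The times $t$ must strictly increase from left to right. The *depth* is the largest number of inner nodes on a branch. We write $P(x)\in\{0,1\}$ for the value of a formula $P$ with all its times shifted by $x$.

**Lemma 3 (evaluating a formula).** *Given the time, a formula of depth $d$ can be evaluated in one pass with $d+1$ memory states.*

*Proof.* The time determines which inner nodes have been entered and not yet finished. These nodes lie on one branch. Call such a node settled if it is an OR with a true finished child, or an AND with a false finished child. Store the depth of the outermost settled node, or "none".

While a node is settled, ignore the input until that node finishes. Its value is then known from its type. If no node is settled, all finished children of unfinished ORs were false, and all finished children of unfinished ANDs were true. In both cases the time, the state and the current observation determine the next state, and eventually the value of the root. ∎

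## 3 Main results

Let $\mathcal I$ be a set of $M$ possible answers.

**Definition 1 (automaton).** An automaton consists of a finite set of states, an initial state $s_0$, and measurable maps $\mathrm{next}_t$ and $\mathrm{out}_t$. It evolves by $s_{t+1}=\mathrm{next}_t(s_t,Z_t)$, and at time $t$ it outputs $\mathrm{out}_t(s_t)\in\mathcal I$.

**Definition 2 (rules and consistency).** A *rule* is a sequence of measurable maps $F_m:(\mathbb R^N)^m\to\mathcal I$, with outputs $F_m(Z_0,\dots,Z_{m-1})$. It is *quantized* if, for each $m$, there is a finite Borel partition $\mathcal P_m$ of $\mathbb R^N$ such that $F_m$ depends only on the elements of $\mathcal P_m$ that contain its arguments.

Suppose that the correct answer for $Z$ is $I$. A rule or an automaton is *strongly consistent* for $Z$ if almost surely its output equals $I$ from some time on. It is *weakly consistent* if the probability that its output equals $I$ tends to 1.

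### 3.1 A test of bounded depth

Fix a finite family $(P_\sigma)_{\sigma\in\Sigma}$ of formulas of length $\ell_0$ and depth at most 2. For a stationary process and a value $v\in\{0,1\}$, let $f(x)$ be the fraction of $\sigma\in\Sigma$ with $P_\sigma(x)\ne v$. We shall build one formula, depending on neither the process nor $v$, that is unlikely to miss $v$ when the long averages of $f$ are small.

We use the absolute constants
$$\kappa=100,\quad\delta=2^{-2-10\kappa(\kappa^2+3)},\quad\varepsilon=\delta/8,\quad\gamma=\varepsilon^{\kappa^2},\quad\theta=\gamma/64 .$$
For a large integer $w$ put
$$T=2^w,\quad b=4wT,\quad H=b^{\kappa^2+3},\quad J=H^\kappa,\quad\ell_i=J^{2i}\ell_0,\quad L_i=b^\kappa\ell_i .$$
Throughout this subsection, $w$ is large enough in terms of $\ell_0$ and $|\Sigma|$. Constants hidden in $\lesssim$ may depend on $\ell_0$ and $|\Sigma|$, but not on $w$, $v$ or the process.

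**Scales.** A scale is an integer $i\in[0,J)$, written with $\kappa$ digits in base $H$. Let $|i|$ be its number of nonzero digits. For $i\ne0$, let $p(i)$ be obtained by setting the lowest nonzero digit to zero. Write $u\prec i$ if $u$ is one of $p(i),p(p(i)),\dots,0$.

At most $J/H^z$ scales have exactly $z$ trailing zeros, and each of them has $i-p(i)<H^{z+1}$. If $u\ne0$ has exactly $z$ trailing zeros, then $u\prec i$ means $u<i<u+H^z$. Consequently,
$$\sum_{i\ne0}(i-p(i))\le\kappa HJ,\tag{1}$$
$$\text{for }u\ne0,\ \ \{i:u\prec i\}\text{ is an interval of fewer than }J/H\text{ scales.}\tag{2}$$

**Probes.** A probe of scale $i\ge1$ is a formula of length $L_i$, built in levels $l=1,\dots,\kappa$. Put $q_i=1$ if $p(i)=0$, and $q_i=L_{p(i)}$ otherwise. In both cases $q_i$ divides $\ell_i$.

At level $l$ let $c=b^{l-1}\ell_i$. Apply Lemma 2 on $q_i\mathbb Z$, with every $I_r$ equal to $q_i\mathbb Z\cap[0,c)$ and with
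$$s=s_i=bH^4(i-p(i)).$$
This gives a list $S_{i,l}$ of $s_i$ offsets and an operator $K_{i,l}$. Since $\log(2s_ic/q_i)\lesssim(i-p(i))\log b$, we have $\lambda\le H^{-4}$.

Divide a window of length $bc$ into $T$ *blocks*, and each block into $2w$ *cells* of length $2c$. A *candidate* is a triple consisting of a cell, an entry of $S_{i,l}$ and a label $\sigma\in\Sigma$. Its position is the first point of the cell plus the offset. A *gate of type $(i,l)$* is a choice, in each block, of $w$ candidates from distinct cells.

The level-$l$ formula applies a lower formula at each chosen position, takes the AND within each block, and takes the OR over the blocks. The lower formula is:

- the level-$(l-1)$ formula, if $l\ge2$;
- a probe of scale $p(i)$, if $l=1$ and $p(i)\ne0$;
- the formula $P_\sigma$ named by the label, if $l=1$ and $p(i)=0$.

In the first two cases labels are ignored, and the same lower formula is used at all positions. A lower formula has length at most $c$, so it stays inside its cell.

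The probe is the level-$\kappa$ formula. It is specified by at most $\kappa^2$ gates, all of different types, and has depth at most $2\kappa^2+2$.

**Exposed positions.** We next define the positions at which a probe is allowed to err. They do not depend on the choice of gates.

At scale $i$, the *grid mean* of a sequence over $[y,y+n)$ is its average over the points of this interval that are congruent to $y$ modulo $q_i$. We define random sets $E_i\subset\mathbb Z$ recursively. Put $\phi_0=f$ if $p(i)=0$, and $\phi_0=\mathbf 1_{E_{p(i)}}$ otherwise. Let $E_{i,l}$ consist of those $x$ for which:

- if $v=1$, the grid mean of $\phi_0$ over $[x,x+b^l\ell_i)$ exceeds $\varepsilon^l$;
- if $v=0$, the grid mean of $\phi_0$ exceeds $\varepsilon$ over some $[y,y+\ell_i)\subset[x,x+b^l\ell_i)$ with $y\equiv x\pmod{q_i}$.

The points of $E_i=E_{i,\kappa}$ are called *exposed*. A probe of scale $i$ is *faulty* at $x$ if $x\notin E_i$ and the probe returns $1-v$ there.

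**Lemma 4 (few probes are faulty).** *Given a list of at most $J^3$ nonzero scales, with repetitions allowed, one can choose a probe for each entry so that the following holds. For every stationary process, each $v$, and any fixed positions of the probes, the expected number of faulty probes is at most $H^6J$.*

*Proof.* We first show that the lists $S_{i,l}$ are almost always representative. We then choose the gates so that only a few of them can misread any one representative picture.

*Step 1: the lists.* Fix $i$. For $l\ge1$ define $\phi_l=\mathbf 1_{Y_{i,l}}$ recursively. Here $x\in Y_{i,l}$ if $K_{i,l}\phi_{l-1}(y)>\delta/4$ at the first point $y$ of some cell of the level-$l$ window placed at $x$. We claim that, on every realization,
$$\text{the grid mean of }\phi_l\text{ over any interval of length }b^l\ell_i\text{ is at most }H^{-3l}.\tag{3}$$

This is trivial for $l=0$. For $l\ge1$, take such an interval, with $n$ grid points. The values of $\phi_l$ at these points depend only on $\phi_{l-1}$ at the grid points of the interval twice as long. There $\sum\phi_{l-1}^2\le2nH^{-3(l-1)}$ by induction. By Lemma 2, at most $32\delta^{-2}H^{-4}nH^{-3(l-1)}$ relevant points $y$ have $K_{i,l}\phi_{l-1}(y)>\delta/4$. Each serves at most $b$ points $x$. As $32b\delta^{-2}\le H$, this proves (3).

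By stationarity, (3) gives
$$\mathbf P(x\in Y_{i,\kappa})\le J^{-3}.\tag{4}$$

*Step 2: patterns.* Place the window of type $(i,l)$ at $x$. Call a candidate at position $y$ *bad* if, in the three cases of the definition of a probe respectively,
$$y\in E_{i,l-1}\cup Y_{i,l-1},\qquad y\in E_{p(i)},\qquad P_\sigma(y)\ne v .$$
The set of bad candidates is the *pattern at $x$*. Call a block *light* if at most a fraction $\delta$ of its candidates are bad. A pattern is *fair* if all blocks are light (for $v=0$), or if at least half of them are (for $v=1$). We claim that
$$x\notin E_{i,l}\cup Y_{i,l}\ \Longrightarrow\ \text{the pattern at }x\text{ is fair.}\tag{5}$$

Let $l=1$. The bad fraction of a cell is at most $\delta/4$ plus the grid mean of $\phi_0$ over its first half. For $v=0$ this is at most $\delta/4+\varepsilon<\delta$. For $v=1$, an unfair pattern would make the average of these grid means exceed $\delta/4$. The grid mean over the whole window would then exceed $\delta/8=\varepsilon$, contrary to $x\notin E_{i,1}$.

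Let $l\ge2$. In every cell, the fraction of candidates lying in $Y_{i,l-1}$ is at most $\delta/4+H^{-3}\le\delta/2$, by (3). For $v=0$, no candidate lies in $E_{i,l-1}$, since otherwise $x\in E_{i,l}$. For $v=1$, an unfair pattern would put more than a fraction $\delta/4$ of all candidates in $E_{i,l-1}$. More than a fraction $\delta/4$ of the cells would contain such a candidate, and over each of these cells the grid mean of $\phi_0$ exceeds $\varepsilon^{l-1}/2$. This would give $x\in E_{i,l}$. So (5) holds.

*Step 3: the gates.* Say that a gate *errs* on a pattern if it returns $1-v$ when the bad candidates are given the value $1-v$ and the others the value $v$.

Draw a gate uniformly at random and fix a fair pattern. In a light block, each successive choice is bad with conditional probability at most $2\delta$, because at least half of the cells remain available. For $v=0$, the gate therefore errs with probability at most $T(2\delta)^w=(4\delta)^w$. For $v=1$, it errs with probability at most
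$$\big(1-(1-2\delta)^w\big)^{T/2}\le\exp\big(-(2-4\delta)^w/2\big).$$
Since $b\le T^2$, both bounds are at most $J^{-5}$.

Draw all gates of all probes independently. Let $n_i\le bs_i|\Sigma|$ be the number of candidates of type $(i,l)$. There are at most $J^3$ gates of this type. The probability that at least $n_i$ of them err on a given fair pattern is at most $(J^3J^{-5})^{n_i}$. There are $2^{n_i}$ patterns, two values of $v$, and fewer than $\kappa J$ types, so the union bound gives a total of at most $4\kappa/J<1$. We may thus fix the gates so that
$$\text{on every fair pattern, fewer than }n_i\text{ gates of type }(i,l)\text{ err.}\tag{6}$$
This choice does not involve the process.

*Step 4: counting.* Suppose that two things hold during the evaluation of a probe. No gate is applied at a position where the pattern is fair and the gate errs on it. Also, no probe of any scale $u$, including the given probe, is applied at a point of $Y_{u,\kappa}$.

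By (5), monotonicity of AND and OR, and induction from the bottom, each level-$l$ formula of scale $u$ applied outside $E_{u,l}\cup Y_{u,l}$ then returns $v$. Each probe of scale $u$ applied outside $E_u$ returns $v$ as well. So the given probe is not faulty.

Within one probe, each gate and each lower probe is applied at no more than $b^{\kappa^2}$ positions, all of them nonrandom. By stationarity, the probability that a gate meets a fair pattern and errs on it is the same at every position. At position 0 all gates of one type see the same pattern. Hence, by (6), these probabilities sum to at most $n_i$ over the gates of type $(i,l)$. Using (4) and (1), the expected number of faulty probes is at most
$$b^{\kappa^2}\Big(\kappa\sum_{i\ne0}n_i+J^3\kappa J^{-3}\Big)\lesssim b^{\kappa^2+2}H^5J=H^6J/b .\qquad∎$$

**Lemma 5 (exposure forces a large average).**

*(a) If $v=1$ and $x\in E_i$, then $A_{L_i}f(x)>\gamma$.*

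*(b) If $v=0$, there are fields $f_i\ge f$, $1\le i<J$, with the following properties. Put $D_i=A_{\ell_i}f_i$ and*
$$\Delta_i=\max_{0\le y\le\ell_{i+1}}\mathbf E\,|D_i(y)-D_{i+1}(0)|^2 .$$
*If $x\in E_i$, then $D_i(y)>\gamma$ for some $y\in[x,x+L_i)$. Moreover,*
$$\sum_{i=1}^{J-2}\Delta_i\lesssim H/b^3,\qquad\sum_{i=1}^{J-1}\mathbf E(f_i-f)\lesssim J/b^3.\tag{7}$$

*Proof.* (a) We show by induction that $A_{L_i}f(x)>\varepsilon^{\kappa|i|}$. For $p(i)=0$ this is the definition. Otherwise, cut $[x,x+L_i)$ into intervals of length $L_{p(i)}$. More than a fraction $\varepsilon^\kappa$ of them start in $E_{p(i)}$, and the induction hypothesis applies to each of these.

(b) Put $\gamma_i=(\varepsilon/4)^{|i|}\ge\gamma$ and $g_0=f$. Recursively, let $f_i=\sum_{u\prec i}g_u$. Let $g_i$ be the indicator of the union of all intervals $[x,x+L_i)$ with $x\in E_i$ and $A_{L_i}f_i(x)\le\gamma_i/4$. Thus
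$$x\in E_i\ \Longrightarrow\ A_{L_i}(f_i+g_i)(x)>\gamma_i/4.\tag{8}$$

Let $x\in E_i$, and take $[y,y+\ell_i)\subset[x,x+L_i)$ as in the definition of $E_i$. Then $D_i(y)>\gamma_i$. For $p(i)=0$ this is immediate. For $p(i)=u\ne0$ we have $f_i=f_u+g_u$, and (8) at scale $u$ gives $D_i(y)>\varepsilon\gamma_u/4=\gamma_i$. This proves the first assertion.

We now bound $\mathbf Eg_i$. If $g_i(L_i)=1$, then one of the intervals defining $g_i$ lies in $[0,2L_i)$. Cut $[0,2L_i)$ into $2b^\kappa$ pieces of length $\ell_i$. The interval $[y,y+\ell_i)$ found above meets at most two pieces, so $f_i$ has mean greater than $\gamma_i/2$ on some piece. The defining interval contains at least $b^\kappa-1$ whole pieces, so $f_i$ has mean at most $\gamma_i/3$ on some piece. One of these two means differs from $A_{\ell_{i+1}}f_i(0)$ by more than $\gamma_i/12$. Chebyshev's inequality gives
$$\mathbf Eg_i\lesssim b^\kappa e_i(f_i)\lesssim b^\kappa\sum_{u\prec i}e_i(g_u).$$

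Let $\Gamma_r=\sum_{|u|\le r}\mathbf Eg_u$. Since $0\le g_u\le1$, Lemma 1 yields $\Gamma_r\lesssim b^\kappa\Gamma_{r-1}$. As $\Gamma_0\le1$, we get $\Gamma_\kappa\lesssim b^{\kappa^2}=H/b^3$. Together with (2), this proves the second bound in (7).

For the first bound, note that $\Delta_i\le2e_i(f_i)+2\mathbf E|f_i-f_{i+1}|^2$. By Lemma 1, $\sum_ie_i(f_i)\lesssim\Gamma_\kappa$. The difference $f_i-f_{i+1}$ is a signed sum of at most $2\kappa$ fields $g_u$, and by (2) each $u$ occurs for at most two values of $i$. Hence $\sum_i\Delta_i\lesssim\Gamma_\kappa$. ∎

**The formula $Q$.** Put $h=H^{16}$, $R=H^{67}$ and $U=H^{40}b^\kappa+1\le H^{41}$.

- A *row* of scale $i$ with origin $x$ is the OR of $H^{40}$ probes of scale $i$, placed side by side in $[x+\ell_i,x+U\ell_i)$.
- A *ladder* of round $j$ with origin $x$ is the AND of $h$ rows with origin $x$, one for each scale $i\in(j-h,j]$.
- *Round $j$* is the OR of $R$ such ladders, with origins $x_0,\dots,x_{R-1}$.
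- $Q$ is the AND of the rounds $j\in(h,h+J/2]$.

The origins in round $j$ are given by Lemma 2, applied on $\ell_{j-h}\mathbb Z$ to the sets
$$I_r=\ell_{j-h}\mathbb Z\cap\big[\ell_j+2rU\ell_j,\ \ell_j+(2r+1)U\ell_j\big),\qquad0\le r<R .$$
For them $\lambda\lesssim h(\log b)/R$.

Since $3RU\le J^2$, the rows of a ladder occupy disjoint intervals. So do the ladders of a round, and round $j$ lies in $[\ell_j,3RU\ell_j)\subset[\ell_j,\ell_{j+1})$. Thus $Q$ is a formula, of depth at most $2\kappa^2+6$. It contains $H^{123}J/2\le J^3$ probes, which we choose by Lemma 4.

**Proposition 1 (a test of bounded depth).** *For every finite family $(P_\sigma)$ as above and every $\eta>0$, there is a formula $Q$ of depth at most $20006$ such that, for every stationary process and each $v\in\{0,1\}$,*
$$\mathbf P\big(Q(0)\ne v\ \text{ and }\ A_nf(0)\le\theta\text{ for all }n\ge\ell_0\big)\le\eta .$$

*Proof.* Let $\Omega$ be the event that $A_nf(0)\le\theta$ for all $n\ge\ell_0$. We show that on $\Omega$, outside an event whose probability tends to 0 uniformly as $w\to\infty$, a wrong value of $Q$ requires at least $H^7J/4$ faulty probes. By Lemma 4 and Markov's inequality, that many faulty probes occur with probability at most $4/H$. The proposition then follows by taking $w$ large.

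*Case $v=1$.* Call $x$ *weak* for round $j$ if $A_{U\ell_i}f(x)>\gamma/4$ for some $i\in(j-h,j]$. Suppose that the origin of a ladder is not weak. By Lemma 5(a) and $U\ell_i\le2H^{40}L_i$, at most half of the probes in each of its rows are at exposed positions. If this ladder is false, it has a false row, and so at least $H^{40}/2$ faulty probes.

If $Q(0)=0$, then all ladders of some round are false. Provided that at most half of the origins in that round are weak, there are at least $RH^{40}/4=H^7J/4$ faulty probes. It remains to show that, on $\Omega$, this proviso is unlikely to fail in any round.

Fix $j$ and work on $\Omega$. Each weak point of $\bigcup_rI_r$ starts an interval inside $[0,3RU\ell_j)$ on which $f$ has mean greater than $\gamma/4$, and whose length is a multiple of $\ell_{j-h}$. Selecting these intervals greedily from the left covers the weak points by disjoint intervals. Their total length is at most $(4/\gamma)\cdot3RU\ell_j\theta$. The set $\bigcup_rI_r$ has $RU\ell_j/\ell_{j-h}$ points, so the fraction of them that are weak is at most $12\theta/\gamma<1/4$.

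Let $\psi_j(x)$ be the indicator that $x$ is weak for round $j$ and $A_{U\ell_{j+1}}f(x)\le\gamma/8$. On $\Omega$ the second condition holds for every $x\in\bigcup_rI_r$, because that average is at most $2\theta$. By Lemma 2 and Chebyshev's inequality,
$$\mathbf P(\Omega,\text{ and more than half of the origins of round }j\text{ are weak})\le16\lambda\,\mathbf E\psi_j .$$
If $\psi_j(0)=1$, then
$$\sum_{i\in(j-h,j]}|A_{U\ell_i}f(0)-A_{U\ell_{i+1}}f(0)|>\gamma/8 .$$
The Cauchy–Schwarz inequality and Lemma 1, used with the lengths $U\ell_i$, give $\sum_j\mathbf E\psi_j\lesssim h^2$. The total probability over all rounds is therefore $\lesssim h^3(\log b)/R=H^{-19}\log b$, which tends to 0.

*Case $v=0$.* We use the fields $D_i$ of Lemma 5(b). Call scale $i$ *clean* at $x$ if $D_i\le\gamma$ throughout $[x,x+U\ell_i)$. No probe of a row of scale $i$ with origin $x$ is then at an exposed position. Now call $x$ *weak* for round $j$ if fewer than $H^7$ of the scales in $(j-h,j]$ are clean at $x$.

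If $Q(0)=1$, every round contains a ladder all of whose rows are true. A round without weak origins then contains at least $H^7$ faulty probes. There are $J/2$ rounds. By Markov's inequality, it suffices to prove that
$$\sum_j\mathbf P(\Omega,\text{ and round }j\text{ has a weak origin})\lesssim J/b^3.\tag{9}$$
We shall use the fact that $D_i(y)\le D_i(y')+D_i(y'+\ell_i)$ whenever $y'\le y<y'+\ell_i$.

Call round $j$ *calm* if $D_{j+1}\le\gamma/8$ throughout $[0,(U+1)\ell_{j+1})$. If it is not calm, then $D_{j+1}(n\ell_{j+1})>\gamma/16$ for some $0\le n\le U+1$. On $\Omega$ we have $A_{\ell_{j+1}}f(0)\le\gamma/64$. So either $A_{\ell_{j+1}}(f_{j+1}-f)(0)>\gamma/64$, or $D_{j+1}(n\ell_{j+1})-D_{j+1}(0)>\gamma/32$. The last difference has second moment at most $4\Delta_{j+1}$. By (7),
$$\sum_j\mathbf P(\Omega,\text{ round }j\text{ is not calm})\lesssim\sum_j\big(\mathbf E(f_{j+1}-f)+U\Delta_{j+1}\big)\lesssim J/b^3.\tag{10}$$

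Let $W_j(x)$ be the event that $x$ is weak for round $j$, scale $j+1$ is clean at $x$, and $D_{j+1}(x)\le\gamma/8$. The origins of round $j$ lie in $[0,\ell_{j+1})$. Hence, in a calm round, $W_j(x)$ holds for every weak origin $x$. By stationarity,
$$\mathbf P(\text{round }j\text{ is calm and has a weak origin})\le R\,\mathbf P(W_j(0)).\tag{11}$$

Split $W_j(0)$ into two parts. Let $W_j'$ be the part on which $D_{i+1}(0)>\gamma/4$ for some $i\in(j-h,j]$, and let $W_j''$ be the rest. On $W_j'$ we have $\sum_{i\in(j-h,j]}|D_i(0)-D_{i+1}(0)|>\gamma/8$. The Cauchy–Schwarz inequality gives
$$\sum_j\mathbf P(W_j')\lesssim h^2\sum_i\Delta_i .$$

To treat $W_j''$, let $\mathcal J$ be the set of rounds $j$ for which $W_j''$ occurs. Let $\mathcal L$ be the set of scales $i\le J-2$ that are not clean at 0 and satisfy $D_{i+1}(0)\le\gamma/4$. If $i\in\mathcal L$, then $D_i(n\ell_i)>\gamma/2$ for some $0\le n\le U$. Therefore $\mathbf E|\mathcal L|\lesssim U\sum_i\Delta_i$.

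We count the pairs $(i,j)\in\mathcal L\times\mathcal J$ with $i\in(j-h,j]$. Every $j\in\mathcal J$ is in at least $h-H^7\ge h/2$ pairs. Every $i\in\mathcal L$ is in at most $H^7$ pairs. Indeed, if its partners are $j_1<\dots<j_n$, then $j_1+1,\dots,j_{n-1}+1$ are clean scales in $(j_n-h,j_n]$, and there are fewer than $H^7$ of those. Hence $|\mathcal J|\le2H^7|\mathcal L|/h$.

Combining the two parts and using (7),
$$\sum_j\mathbf P(W_j(0))\lesssim\Big(h^2+\frac{H^7U}{h}\Big)\frac H{b^3}\lesssim\frac{H^{33}}{b^3}.$$
Since $RH^{33}=J$, this estimate, (10) and (11) give (9). ∎

### 3.2 Known number of clusters

We first convert an arbitrary quantized rule $F$ into an automaton. The automaton holds an answer and, in successive trials, tests whether to replace it. Let $(I_r,I_r')$, $r\ge1$, run cyclically through $\mathcal I\times\mathcal I$. Trial $r$ starts at time $\tau_r$, with $\tau_1=0$.

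The automaton cannot store $r$ observations in order to evaluate $F_r$. It can, however, check whether they match a word that was guessed in advance. Fix an integer $c_0\ge2$ with $e^{-c_0/2}\le\theta/2$. Take $c_0|\mathcal P_r|^r$ consecutive intervals of length $2r$, and let $\ell$ be their total length. A label $\sigma$ assigns to each interval an offset in $[0,r)$ and a word in $\mathcal P_r^{\,r}$.

The formula $P_\sigma$ is true if, in some interval whose word $u$ has $F_r(u)=I_r'$, the $r$ observations starting at the offset match $u$. Intervals with other words contribute a condition that is always false. Thus $P_\sigma$ has depth at most 2.

Regard all the $P_\sigma$ as formulas of length $\ell_0=\max(\ell,\tau_r)$. Let $Q_r$ be given by Proposition 1 for this family, with $\eta=2^{-r}$. Let $\tau_{r+1}$ be $\tau_r$ plus the length of $Q_r$.

> **Algorithm 1.** Start by holding an arbitrary answer, and always output the answer currently held. For $r=1,2,\dots$:
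>
> - If the answer held at time $\tau_r$ is not $I_r$, keep it until time $\tau_{r+1}$.
> - Otherwise evaluate $Q_r(\tau_r)$, and replace the answer by $I_r'$ if the value is 1.

**Theorem 1 (finite memory suffices).** *For every quantized rule $F$ with $M$ answers, Algorithm 1 is a deterministic automaton with at most $M+20007$ states. It is strongly consistent for every stationary process for which $F$ is strongly consistent. It is weakly consistent for every stationary process for which $F$ is weakly consistent.*

*Proof.* We use one state for each answer, and the $20007$ states of Lemma 3. While the latter are in use, the answer held is $I_r$, which is determined by the time.

Let $I$ be the correct answer. In trial $r$ put $v=1$ if $I_r'=I$, and $v=0$ otherwise. Call the trial *correct* if $Q_r(\tau_r)=v$. A correct trial never introduces a wrong answer. After $M^2$ consecutive correct trials the answer held is $I$, and it remains $I$ for as long as the trials are correct.

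Let $z_r(x)$ be the indicator of $F_r(Z_x,\dots,Z_{x+r-1})\ne I$. Consider the possible starting points of the words in $P_\sigma(x)$. They make up half of $[x,x+\ell)$. Let $\pi(x)$ be the fraction of them at which $F_r$ gives $I_r'$. For fixed data and a uniformly random $\sigma$, the terms of $P_\sigma(x)$ are independent, and their probabilities sum to $c_0\pi(x)$.

If $v=0$, then $f\le c_0\pi$ and $\pi\le2A_\ell z_r$. If $v=1$, then $f\le e^{-c_0\pi}$, and $\pi\ge1/2$ unless $A_\ell z_r>1/4$. In both cases $f\le\theta/2+2c_0A_\ell z_r$. Since $\tau_r$ and $\ell$ are at most $\ell_0$,
$$A_nf(\tau_r)\le\theta/2+6c_0A_{3n}z_r(0)\qquad\text{for all }n\ge\ell_0 .$$
Let $\Omega_r$ be the event that $A_nz_r(0)\le\theta/(12c_0)$ for all $n\ge r$. Proposition 1, shifted by $\tau_r$, gives
$$\mathbf P(\Omega_r,\text{ and trial }r\text{ is not correct})\le2^{-r}.\tag{12}$$

Suppose that $F$ is strongly consistent. Then the fields $z_m^*=\sup_{r\ge m}z_r$ satisfy $\mathbf Ez_m^*\to0$. By Birkhoff's theorem, $\lim_nA_nz_m^*(0)$ exists almost surely and has expectation $\mathbf Ez_m^*$. These limits decrease in $m$, so they tend to 0 almost surely. Hence, almost surely, $\Omega_r$ holds for all large $r$. By (12) and the Borel–Cantelli lemma, all but finitely many trials are correct.

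Suppose that $F$ is weakly consistent. The maximal ergodic inequality gives $\mathbf P(\Omega_r^c)\le12c_0\mathbf Ez_r/\theta\to0$. By (12), the current trial and the preceding $M^2$ trials are all correct with probability tending to 1. ∎

We return to clustering. The target is the partition of $\{1,\dots,N\}$ in which two samples are together exactly when they have the same process distribution.

**Theorem 2 (known $k$).** *Let $M$ be the number of partitions of $\{1,\dots,N\}$ into $k$ nonempty sets. There is a deterministic automaton with at most $M+20007$ states that is strongly consistent whenever the joint distribution of the samples is stationary ergodic and the target has $k$ clusters. No automaton with fewer than $M$ states is even weakly consistent for all these distributions.*

*Proof.* We use a truncated empirical distributional distance, as in [15]. Let $B_1,B_2,\dots$ list the boxes with rational endpoints in all dimensions. Let $\nu_m(i,B)$ be the frequency with which consecutive tuples among the first $m$ values of sample $i$ fall in $B$, or 0 if $m$ is smaller than the dimension of $B$. Among the partitions into $k$ sets, let $F_m$ choose the first one that minimizes
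$$\sum_{i,i'\text{ in the same set}}\ \sum_{j\le m}2^{-j}\,|\nu_m(i,B_j)-\nu_m(i',B_j)| .$$

This rule is quantized, since it involves finitely many endpoints for each $m$. By the ergodic theorem and dominated convergence, each score converges almost surely. Its limit is 0 exactly when the partition refines the target. Among partitions into $k$ sets, only the target does so. Thus $F$ is strongly consistent, and Theorem 1 applies.

An automaton with fewer than $M$ states is unable, at each time, to output some partition. One partition is therefore unavailable infinitely often. That partition is the target for suitable i.i.d. samples. ∎

**What is being counted.** As in [7, 13], the bound concerns the information retained about the data. The clock and the transition maps do not depend on the data and are not counted. The trials are extremely long, so these theorems say what is possible and do not provide a practical method.

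### 3.3 Unknown number of clusters

When $k$ is unknown, no rule is consistent for all stationary ergodic processes, whatever its memory [16]. In [15], weak consistency is obtained from a known bound on the mixing coefficients
$$\alpha(n)=\sup|\mathbf P(G\cap G')-\mathbf P(G)\mathbf P(G')|,$$
where $G$ ranges over $\sigma(Z_t:t\le0)$ and $G'$ over $\sigma(Z_t:t\ge n)$. Under this assumption, finite memory is again enough.

**Theorem 3 (unknown $k$).** *Let $M$ be the number of all partitions of $\{1,\dots,N\}$, and let $\alpha_n\to0$ be given. There is a deterministic automaton with at most $M+20007$ states that is strongly consistent for every stationary joint distribution with $\alpha(n)\le\alpha_n$ for all $n$.*

*Proof.* For a box $B$ of dimension $d$, the indicators of two occurrences of $B$ at lag $t\ge d$ have covariance at most $\alpha_{t-d+1}$. The variance of $\nu_m(i,B)$ therefore tends to 0 uniformly over the class. Choose $m_1<m_2<\cdots$ so that, with probability at least $1-2^{-r}$, all frequencies $\nu_{m_r}(i,B_j)$ with $i\le N$ and $j\le r$ are within $1/r$ of the corresponding probabilities.

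For $m_r\le m<m_{r+1}$, link two samples if each of these $r$ frequencies differs between them by at most $2/r$. Let $F_m$ output the connected components, and let it be constant for $m<m_1$. This rule is quantized. By the Borel–Cantelli lemma, almost surely, for all large $r$, two samples are linked exactly when their distributions coincide. Theorem 1 completes the proof. ∎

## 4 Conclusion

Consistent clustering of stationary ergodic processes needs only a bounded number of memory states beyond those that hold the answer, and it needs no randomization. Theorem 1 is not specific to clustering. Over a finite alphabet every rule is quantized. Every question with finitely many answers that can be decided consistently from a stationary sample can therefore be decided by a finite automaton with a clock. Testing an ergodic process for independence [14] is one example.

We have not determined the least number of additional states, and the constant $20007$ is surely far from it. It would also be interesting to know how much longer than an unrestricted algorithm an automaton must wait under given mixing rates. Finally, we have assumed that the samples grow in step. The on-line setting of [12], in which they grow at different speeds and new samples keep arriving, remains to be studied under a memory constraint.
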